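# A short proof of the formula for the maximum pole of the zeta function of a three-layered neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a non-regular learning machine is governed by the maximum pole of its zeta function and by the order of that pole. Aoyagi and Watanabe determined both for a three-layered neural network with one input and one output, by a long recursion of blowing-ups. We give an elementary proof of their theorem, including the order. The input weights are listed so that each one is as far as possible from zero and from its predecessors. In this ordering the leading Vandermonde minors are bounded below by monomials, and the theorem reduces to integrals in one variable.

## 1 Introduction

A layered neural network can represent one function by many different parameters, and its Fisher information then degenerates. Watanabe [10] showed that Bayesian estimation in such a model is controlled by the zeta function, which is the integral of a complex power of the Kullback function against the prior. If the maximum pole is $-\lambda$ and has order $\ell$, then the stochastic complexity of $n$ samples grows like $\lambda\log n-(\ell-1)\log\log n$.

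This paper concerns the network with one input, $p$ hyperbolic tangent units and one output, when the true function is zero. Watanabe [11] bounded $\lambda$ from above by confining the input weights to a shrinking ball and integrating out the output weights; see also [13]. The exact values of $\lambda$ and $\ell$ are due to Aoyagi and Watanabe [2, 3]. Their proof builds a desingularization by an induction on three indices, with a hypothesis in six parts, and then compares the candidate poles from all the charts. Aoyagi [1] extended the blowing-up method to other singularities of Vandermonde type. More recently, Kurumadani [8] obtained a general upper bound for $\lambda$, which takes the exact value for this network. That argument does not give equality, since it leaves aside the points at which a rank condition fails. All the proofs of equality that we know use recursive blowing-up.

The difficult half is thus the lower bound for $\lambda$, together with the order. The reasons are that

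- the input weights can approach zero and one another, forming clusters inside clusters,
- the number of cluster patterns grows with $p$,
- an estimate which loses a single logarithm gives the wrong order.

We treat all the patterns at once. List the absolute values $b_1,\dots,b_p$ of the input weights in farthest-point order, and let $\rho_m$ be the distance from $b_m$ to $\{0,b_1,\dots,b_{m-1}\}$. The passage from $b$ to $\rho$ is piecewise linear with determinant $\pm1$, and
$$|b_m^2-b_l^2|\ge\rho_l\rho_m\qquad(l<m).$$
These two facts take the place of the desingularization. Only two minors of the Vandermonde matrix are needed, and there are no candidate poles to compare.

Three ingredients are borrowed. The farthest-point ordering is known from clustering (Gonzalez [7]), and is a relative of the Leja ordering of interpolation nodes (Reichel [9]). Reading $\lambda$ from the volume of sublevel sets is standard [12]. Our lower bound for that volume follows the shrinking-ball idea of [11], with an integration over the radius to detect the order.

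The proof uses no lemma from these papers. The classical meromorphic continuation theorem [4, 5] is quoted only to give a meaning to the word "pole".

## 2 The maximum pole for a three-layered neural network

Let $a=(a_1,\dots,a_p)$ and $b=(b_1,\dots,b_p)$ be the output and input weights. On the input $x$, the network returns
$$\sum_{m=1}^p a_m\tanh(b_mx)$$
plus standard Gaussian noise. The true parameter is $(a,b)=0$. The prior density $\psi$ is $C^\infty$, has compact support $W\subset\mathbb R^{2p}$, and is positive at the origin. The zeta function in the Main Theorem of [2] is
$$
J(z)=\int K(a,b)^z\,\varphi(a,b)\,\mathrm da\,\mathrm db,
\qquad
K(a,b)=\sum_{n=1}^p\Big(\sum_{m=1}^p a_mb_m^{2n-1}\Big)^2, \tag{1}
$$
where $\varphi$ is the indicator function of $W$.

To cover both this weight and $\varphi=\psi$, we allow any bounded measurable $\varphi\ge0$ such that, for some $0<\delta\le1\le R$,

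- $\varphi$ vanishes outside $[-R,R]^{2p}$,
- $\varphi$ has a positive lower bound on $\{|a|\le\delta,\ |b|\le\delta\}$.

Here $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants which depend only on $p,\varphi,\delta,R$ and may change from line to line.

**Main Theorem** (Aoyagi and Watanabe [2, 3])

*Put $i_0=\lfloor\sqrt p\rfloor$ and*
$$
\lambda=\frac{p+i_0^2+i_0}{4i_0+2},\qquad
\ell=\begin{cases}2&(i_0^2=p),\\1&(i_0^2<p).\end{cases}
$$
*The integral (1) converges and is holomorphic for $\operatorname{Re}z>-\lambda$, and*
$$
\frac{c}{(\lambda-s)^{\ell}}\le J(-s)\le\frac{C}{(\lambda-s)^{\ell}} \tag{2}
$$
*for all real $s<\lambda$ sufficiently close to $\lambda$. Hence the maximum pole of the meromorphic continuation of $J$ is $-\lambda$, and its order is $\ell$.*

The continuation theorem states that, for a nonzero polynomial $K\ge0$, the integral $\int K^z\varphi$ extends meromorphically from $\operatorname{Re}z>0$ to $\mathbb C$. This holds when $\varphi$ is smooth with compact support [4, 5, 6], and when $\varphi$ is the indicator function of a compact set defined by finitely many analytic inequalities [4]. For any other $W$, a statement about poles presupposes the continuation. The convergence and the estimate (2) are proved without it.

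It is convenient to round $\sqrt p$ upwards. Put
$$k=\lceil\sqrt p\,\rceil,\qquad d=k^2-p.$$
Then $1\le k\le p$ and $0\le d\le 2k-2$. If $d=0$, then $i_0=k$ and $\ell=2$. If $d>0$, then $i_0=k-1$ and $\ell=1$. In both cases, substitution gives
$$
2\lambda=k-\frac{d}{2k-1}>k-1. \tag{3}
$$

Define
$$
V(\varepsilon)=\int_{K\le\varepsilon^2}\varphi\,\mathrm da\,\mathrm db,
\qquad
h(\varepsilon)=\varepsilon^{2\lambda}\Big(\log\frac1\varepsilon\Big)^{\ell-1}.
$$
Part 1 proves $V(\varepsilon)\le Ch(\varepsilon)$ for small $\varepsilon$. Part 2 proves $V(\varepsilon)\ge ch(\varepsilon)$ and deduces (2).

### Proof of Main Theorem: Part 1

For $b\in[0,R]^p$, put $b_0=0$ and
$$\rho_m=\rho_m(b)=\min_{0\le l<m}|b_m-b_l|\qquad(1\le m\le p).$$
Let
$$
D=\{\rho\in\mathbb R^p: R\ge\rho_1\ge\dots\ge\rho_p>0\},\qquad
G=\{b\in[0,R]^p:\rho(b)\in D\}.
$$
We also use the Vandermonde determinants
$$
\Delta_j(b)=\det\big(b_m^{2n-1}\big)_{1\le n,m\le j}
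=\prod_{m=1}^jb_m\prod_{1\le l<m\le j}(b_m^2-b_l^2).
$$
Empty products and $\Delta_0$ are equal to $1$.

**Lemma 2.1**

(a) *Almost every point of $[0,R]^p$ is carried into $G$ by a permutation of its coordinates.*

(b) *For every measurable $g\ge0$ on $D$,*
$$\int_G g(\rho(b))\,\mathrm db\le 2^pp!\int_D g(\rho)\,\mathrm d\rho.$$

(c) *For $b\in G$ and $0\le j\le p$, we have $|\Delta_j(b)|\ge(\rho_1\cdots\rho_j)^j$.*

**Proof** (a) Outside a null set, the coordinates are distinct and positive. Relabel them one at a time, taking for $b_m$ a remaining coordinate farthest from $\{b_0,\dots,b_{m-1}\}$. Then $\rho_1=b_1\le R$, every $\rho_m$ is positive, and
$$\rho_{m+1}\le\min_{0\le l<m}|b_{m+1}-b_l|\le\rho_m.$$

(b) At each point of $G$ there are signs $\sigma_m=\pm1$ and indices $0\le l(m)<m$ such that $\rho_m=\sigma_m(b_m-b_{l(m)})$ for all $m$. There are $2^pp!$ choices of signs and indices. On the part of $G$ where a given choice is valid, $b\mapsto\rho(b)$ agrees with a triangular linear map of determinant $\pm1$ and takes its values in $D$. So that part contributes at most $\int_Dg$.

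(c) We have $b_m=|b_m-b_0|\ge\rho_m$. For $1\le l<m$ we have $|b_m-b_l|\ge\rho_m$ and $b_m+b_l\ge b_l\ge\rho_l$. Therefore
$$
|\Delta_j(b)|\ge\prod_{m=1}^j\rho_m\prod_{1\le l<m\le j}\rho_l\rho_m=(\rho_1\cdots\rho_j)^j.\qquad\square
$$

**Lemma 2.2** *For $0<\varepsilon\le1/e$, we have $V(\varepsilon)\le Ch(\varepsilon)$.*

**Proof** Let $A(b)$ be the volume of $\{a\in[-R,R]^p:K(a,b)\le\varepsilon^2\}$. The polynomial $K$ is unchanged when the pairs $(a_m,b_m)$ are permuted, or when one pair is replaced by its negative. So $A$ is invariant under permutations and sign changes of the $b_m$, and Lemma 2.1(a) gives
$$V(\varepsilon)\le C\int_GA(b)\,\mathrm db.$$

Let $b\in G$ and $1\le j\le p$, and fix $a_{j+1},\dots,a_p$. The condition $K\le\varepsilon^2$ implies
$$\Big|\sum_{m=1}^pa_mb_m^{2n-1}\Big|\le\varepsilon\qquad(1\le n\le j).$$
These inequalities confine $(a_1,\dots,a_j)$ to a parallelepiped of volume $(2\varepsilon)^j/|\Delta_j(b)|$. By Lemma 2.1(c),
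$$
A(b)\le(2R)^{p-j}\frac{(2\varepsilon)^j}{|\Delta_j(b)|}
\le C\Big(\frac{\varepsilon}{\rho_1\cdots\rho_j}\Big)^j.
$$
This bound is trivially true for $j=0$ as well. Using it for $j=k-1$ and $j=k$, we obtain from Lemma 2.1(b)
$$
V(\varepsilon)\le C\int_D\ \min_{j\in\{k-1,k\}}\Big(\frac{\varepsilon}{\rho_1\cdots\rho_j}\Big)^j\,\mathrm d\rho.
$$

Substitute $\rho_k=r$ and $\rho_m=ru_m$ for $m\ne k$. The Jacobian is $r^{p-1}$. On $D$ we have $0<r\le R$, $u_m\ge1$ for $m<k$, and $0<u_m\le1$ for $m>k$. Put $U=u_1\cdots u_{k-1}$. Then $\rho_1\cdots\rho_j=r^jU$ for both $j=k-1$ and $j=k$. The variables $u_m$ with $m>k$ do not occur in the integrand, so
$$
V(\varepsilon)\le C\int_{[1,\infty)^{k-1}}F(\varepsilon/U)\,\mathrm du_1\cdots\mathrm du_{k-1}, \tag{4}
$$
where
$$
F(\eta)=\int_0^R\min\big\{\eta^{k-1}r^{-(k-1)^2},\ \eta^kr^{-k^2}\big\}\,r^{p-1}\,\mathrm dr.
$$
For $k=1$, the right side of (4) means $CF(\varepsilon)$.

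Let $0<\eta\le1/e$, and split the last integral at $\tau=\eta^{1/(2k-1)}$. Since $p=k^2-d$,
$$
F(\eta)\le\eta^{k-1}\int_0^\tau r^{2k-2-d}\,\mathrm dr+\eta^k\int_\tau^Rr^{-d-1}\,\mathrm dr.
$$
By (3), $\eta^{k-1}\tau^{2k-1-d}=\eta^k\tau^{-d}=\eta^{2\lambda}$. Thus the first term equals $\eta^{2\lambda}/(2k-1-d)$. The second is at most $\eta^{2\lambda}/d$ if $d>0$, and equals $\eta^{2\lambda}\log(R/\tau)$ if $d=0$. Hence $F(\eta)\le Ch(\eta)$, which proves the lemma for $k=1$.

For $k\ge2$, since $\log(1/\varepsilon)\ge1$ and all $u_m\ge1$ in (4),
$$
F(\varepsilon/U)\le Ch(\varepsilon)\,U^{-2\lambda}(1+\log U)
\le Ch(\varepsilon)\prod_{m=1}^{k-1}\frac{1+\log u_m}{u_m^{2\lambda}}.
$$
Each factor is integrable on $[1,\infty)$, because $2\lambda>1$ by (3). The lemma now follows from (4). $\square$

### Proof of Main Theorem: Part 2

For the opposite inequality, it is enough to find a large box of output weights for each $b$ in a spherical shell.

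**Lemma 2.3** *For all sufficiently small $\varepsilon>0$, we have $V(\varepsilon)\ge ch(\varepsilon)$.*

**Proof** Put $r_0=\varepsilon^{1/(2k-1)}$ and $r_1=\varepsilon^{1/(2k+1)}$, with $\varepsilon$ so small that $r_1<\delta$. Fix $b$ with $r=|b|\in[r_0,r_1]$. The vectors $v_n=(b_1^{2n-1},\dots,b_p^{2n-1})$ satisfy
$$|v_n|\le r^{2n-1},\qquad K(a,b)=\sum_{n=1}^p(v_n\cdot a)^2.$$
Choose an orthonormal basis $e_1,\dots,e_p$ such that $v_n\in\operatorname{span}(e_1,\dots,e_n)$ for every $n$. Put $t_n=\min\{1,\varepsilon r^{1-2n}\}$. Since $r<1$, we have $t_1\le\dots\le t_p\le1$.

Consider the box of points $a=\sum_n\alpha_ne_n$ with $|\alpha_n|\le\delta t_n/p$ for all $n$. On this box $|a|\le\delta$, and
$$
|v_n\cdot a|\le|v_n|\,(\alpha_1^2+\dots+\alpha_n^2)^{1/2}
\le\frac{r^{2n-1}t_n}{\sqrt p}\le\frac{\varepsilon}{\sqrt p}.
$$
So $K\le\varepsilon^2$ and $\varphi\ge c$ there.

Since $r^{2k+1}\le\varepsilon\le r^{2k-1}$, we have $t_n=\varepsilon r^{1-2n}$ for $n\le k$ and $t_n=1$ for $n>k$. The box therefore has volume $(2\delta/p)^p\varepsilon^kr^{-k^2}$. Integrating over $b$ in polar coordinates gives
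$$
V(\varepsilon)\ge c\,\varepsilon^k\int_{r_0}^{r_1}r^{-d-1}\,\mathrm dr
=c\,\varepsilon^{2\lambda}\int_1^{r_1/r_0}t^{-d-1}\,\mathrm dt.
$$
Here $r_1/r_0=\varepsilon^{-2/(4k^2-1)}$. If $d>0$, the last integral tends to $1/d$ as $\varepsilon\to0$. If $d=0$, it equals $\frac{2}{4k^2-1}\log\frac1\varepsilon$. $\square$

By Lemmas 2.2 and 2.3, there is $\varepsilon_0\in(0,1)$ such that
$$ch(\varepsilon)\le V(\varepsilon)\le Ch(\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0). \tag{5}$$
For $s>0$ we have $K^{-s}=2s\int_{\sqrt K}^\infty\varepsilon^{-2s-1}\,\mathrm d\varepsilon$, so Tonelli's theorem gives
$$
J(-s)=2s\int_0^\infty V(\varepsilon)\,\varepsilon^{-2s-1}\,\mathrm d\varepsilon.
$$
On the other hand, for $s<\lambda$ and $\ell\in\{1,2\}$,
$$
\int_0^1h(\varepsilon)\,\varepsilon^{-2s-1}\,\mathrm d\varepsilon=\frac1{(2\lambda-2s)^{\ell}}.
$$
Since $V$ is bounded, the range $\varepsilon\ge\varepsilon_0$ contributes a bounded amount to each of these two integrals, uniformly for $\lambda/2\le s<\lambda$. Thus (5) shows that $J(-s)$ is finite for these $s$, and that (2) holds when $s$ is close to $\lambda$.

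Finally, $K>0$ almost everywhere, and $|K^z|\le K^{-s}+K^M$ on the strip $-s\le\operatorname{Re}z\le M$, for any $M>0$. This majorant is integrable against $\varphi$, so $J$ is holomorphic for $\operatorname{Re}z>-\lambda$. By (2), its meromorphic continuation has a pole of order exactly $\ell$ at $-\lambda$. This proves the Main Theorem. $\square$

**Remark** The proof shows why perfect squares give a double pole. Input weights of size $r\in[r_0,r_1]$ contribute $\varepsilon^kr^{p-k^2}\,\mathrm dr/r$ to the lower bound for the volume. When $p<k^2$, the smallest scale dominates. When $p=k^2$, all these scales contribute equally, and their sum produces the factor $\log(1/\varepsilon)$.
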